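\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hm}{\widehat{\mu}}

\title[Stopping rules that need no correction]{On data-dependent stopping rules after which naive confidence intervals are valid for every mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
After a sequential trial, the fixed-sample confidence interval is usually defended by asymptotic normality, which can fail at those means for which the stopping decision is in doubt. We show that the interval can be valid without normality, for all means and all levels. Monitor three linear functions of a Gaussian outcome continuously, and stop when their running average first enters a given compact set, or at a fixed horizon. Then the standardized sample average gives every symmetric convex set at least its standard normal probability, whatever the mean, the set and the horizon. No number other than three has this property. A scalar trial is covered by adding two simulated coordinates. For non-normal outcomes with unknown covariance, Wald intervals are asymptotically valid, uniformly in the mean. We also prove that a stopping rule leaves the usual confidence ball valid under every schedule of analyses if and only if its stopping probabilities are superharmonic, and that the classical group sequential designs undercover at every level. Our scalar rule stops early with probability of order $1/|\mu|$ at large means $\mu$, and no valid rule that ever stops early does better in order.
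\end{abstract}

\maketitle

\section{Introduction}

In a sequential trial, the observations decide how many of them there will be. The simplest analysis ignores this and reports the sample average with its fixed-sample confidence interval, which we call naive. The case for the sample average as an estimator is made in \cite{MKA14}. Here we are concerned with the interval.

The classical justification of the interval is that the sample size is asymptotically deterministic (\cite{A52,LW82}). Recent work on adaptive experiments still rests on this stability condition, see \cite{PK25,WCL26}. Normality also holds if the law of the sample size does not depend on the mean (\cite{G12}). In other situations the interval is normally replaced, by an exact one that uses the stopping rule (\cite{TRM84}), by a higher order correction (\cite{W86}), or by a wider one that is valid at all times (\cite{HRMS21}).

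Berckmoes and Molenberghs (\cite{BM16}) noticed that coverage can survive where normality does not. Their trial stops after $n$ normal observations if the average is positive, and after $2n$ otherwise. When the mean is zero, the standardized average is at Kolmogorov distance $1/8$ from the normal law, and yet every symmetric naive interval has exact coverage. The sequels \cite{BIM18,BIM20} treat more general rules, but only at means where asymptotic normality holds. A related exact fact is the identity of \cite{S68}: the squared standardized average is $\chi^2_1$ when a Brownian motion first hits a straight line. It applies to the half-line of means for which the line is hit with certainty.

None of these results gives a confidence interval in the strict sense, which requires coverage for all means at once. Indeed, we will see that the $95\%$ interval in \cite{BM16} has minimal coverage $0.933$ for every $n$. This leaves a basic question. Can the size of a bounded trial really respond to the mean, while the naive interval stays valid for every mean and at every level?

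We show that it can, and that the rule can be simple: stop as soon as the running average enters a fixed compact set. If three linear functions of the outcome are monitored in this way, then all naive confidence regions of symmetric convex shape are valid. The proof uses time inversion, which turns the running average into a Brownian motion and the stopping time into a last exit time. We then remove the assumption of normality, characterize the rules whose validity does not depend on the schedule of analyses, and determine the order of the price of validity in the scalar case. To our knowledge these results are new.

Several ingredients are classical. The last exit formula is due to \cite{C73}, and the inverse chi-squared law of the last exit time from a ball is in \cite{G79}. That derivatives of the sample size with respect to the mean govern the coverage error goes back to the expansions of \cite{W86}. Superharmonicity, transience and dimension three are familiar from shrinkage estimation (\cite{B71,S81}), also in sequential settings (\cite{NS85}). In that literature the estimator is modified, whereas here the analysis is left as it is.

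Section~\ref{sec:frame} fixes the setting and Section~\ref{sec:main} states the theorems. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the appendices.

\section{Formal framework}\label{sec:frame}

Let $W$ be a standard Brownian motion in $\R^d$ and let $\mu\in\R^d$ be unknown. For $t>0$, put
$$K_t=\mu t+W_t,\qquad \hm_t=K_t/t,\qquad Z_t=\sqrt t\,(\hm_t-\mu).$$
For integer $t$, $K_t$ is the sum of $t$ independent $N(\mu,I)$ outcomes. Any known covariance matrix is reduced to $I$ by a linear change of coordinates. We write $\xi$ for a standard normal vector, $\chi_p$ for its length in dimension $p$, and $\Phi$ for the standard normal distribution function. The density of $N(0,sI)$ is $\phi_s$, in the dimension of its argument, and $\phi=\phi_1$.

A \emph{stopping rule} is a random time $\tau\in(0,\infty]$ such that $\{\tau\le t\}$ is determined by $(K_s)_{s\le t}$ and by auxiliary randomness, which is independent of $W$ and has a law free of $\mu$. Since $\hm_t$ is sufficient at time $t$, there is a Borel map $\psi_t:\R^d\to[0,1]$, free of $\mu$, with
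$$\PP_\mu[\tau\le t\mid\hm_t]=\psi_t(\hm_t).$$

A rule yields a sample size $N$ in two ways. Given a \emph{horizon} $n>0$, we take $N=\min(\tau,n)$. Given a \emph{schedule} of real numbers $0<n_1<\dots<n_{L+1}$, with $L\geq1$, we let $N$ be the first $n_k\ge\tau$, or $n_{L+1}$ if there is none. Every group sequential trial is of the second kind.

For $D\subset\R^d$, the naive confidence region $\hm_N-D/\sqrt N$ has coverage $\PP_\mu[Z_N\in D]$ and nominal level $\PP[\xi\in D]$. For the ball of radius $r>0$, we denote the difference by
$$e(\mu,r)=\PP_\mu[|Z_N|\le r]-\PP[\chi_d\le r].$$
We call $N$ \emph{valid} if $e(\mu,r)\ge0$ for all $\mu$ and $r$.

Finally, let $m\le d$ and let $A\subset\R^m$ be compact with non-empty interior. The \emph{entrance rule} for $A$ is
\begin{equation}\label{eq:entr}
\tau_A=\inf\{t>0:\ \hm_t\in A\times\R^{d-m}\}.
\end{equation}
The process $s\mapsto\hm_{1/s}$ is a Brownian motion started at $\mu$. Hence $\tau_A=0$ almost surely if $m\le2$, by recurrence, and $\tau_A>0$ almost surely if $m\ge3$, by transience.

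\section{Statement of the main results}\label{sec:main}

Our main theorem says that an entrance rule concentrates the standardized average. No large sample approximation is involved.

\begin{thm}\label{thm:main}
Let $3\le m\le d$, $n>0$, and $N=\min(\tau_A,n)$.

\textup{(a)} If $m=3$, then, for every $\mu\in\R^d$ and every closed convex set $D=-D$ in $\R^d$,
\begin{equation}\label{eq:peak}
\PP_\mu\left[\sqrt N(\hm_N-\mu)\in D\right]\ge\PP[\xi\in D].
\end{equation}

\textup{(b)} Let $m=d$, let $\Pi$ be an orthogonal projection of rank $p\ge1$, and let $r>0$. If $p\ge d-2$, then
\begin{equation}\label{eq:cyl}
\PP_\mu[|\Pi Z_N|\le r]>\PP[\chi_p\le r]
\end{equation}
for every $\mu$. If $p<d-2$, then the opposite strict inequality holds for some $\mu$.
\end{thm}

Part (b) with $p=1$, applied to the monitored coordinates, shows that (a) is false for each $m\ge4$. For $m\le2$ the rule is degenerate. So three is the only number of monitored coordinates for which (a) holds.

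The rule (\ref{eq:entr}) can be run without knowing the covariance or the shape of the outcome distribution. The next theorem shows that Wald regions then remain valid in large trials, with uniformity in the mean. For $\Gamma\ge1$, let $\mathcal P_\Gamma$ be the set of laws on $\R^d$ whose mean $\mu$ and covariance $\Sigma$ satisfy $\EE|X-\mu|^3\le\Gamma$ and $\Sigma\succeq I/\Gamma$. The mean is unrestricted and discrete laws are allowed.

\begin{thm}\label{thm:iid}
Let $d\ge3$, and let $X_1,X_2,\ldots$ be i.i.d.\ with law $P\in\mathcal P_\Gamma$, running average $\hm_k$, and running sample covariance $\widehat\Sigma_k$. Let $A\subset\R^d$ be compact and convex with non-empty interior, and let $k_n\to\infty$ be integers with $k_n/n\to0$. Let $N_n$ be the first $k\in[k_n,n]$ with $\sqrt n\,\hm_k\in A$, or $n$ if there is none. For a $p\times d$ matrix $\Lambda$ of rank $p\ge d-2$, put
$$T_n=N_n(\hm_{N_n}-\mu)^\top\Lambda^\top\big(\Lambda\widehat\Sigma_{N_n}\Lambda^\top\big)^{-1}\Lambda(\hm_{N_n}-\mu),$$
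with $T_n=\infty$ if the inverse does not exist. Then, for every $r>0$,
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_\Gamma}\PP_P[T_n\le r^2]\ge\PP[\chi_p\le r].$$
\end{thm}

We next consider arbitrary rules. Call a bounded Borel map $\psi$ \emph{superharmonic} if $\Delta\psi\le0$ in the sense of distributions. Recall that $\psi$ then has a version whose average over a sphere with a given centre is non-increasing in the radius and at most the value at the centre. For $d\le2$, such a map is constant almost everywhere. We refer to \cite{AG01} for these facts.

\begin{thm}\label{thm:char}
\textup{(a)} A stopping rule gives a valid sample size under every schedule if and only if $\psi_t$ is superharmonic for every $t>0$. For $d\le2$, this means that the law of $\tau$ is free of $\mu$. For $d\ge3$, it holds for all entrance rules with $m=d$.

\textup{(b)} Fix a Borel map $\psi:\R^d\to[0,1]$, and stop at $n$ with probability $\psi(\hm_n)$, and at $2n$ otherwise. Suppose that, for a single $r>0$ and infinitely many integers $n$, we have $e(\mu,r)\ge0$ for all $\mu$. Then $\psi$ is superharmonic, and hence the trial is valid at all levels and for all $n$.
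\end{thm}

The last theorem concerns one fixed design, and says what cannot be achieved.

\begin{thm}\label{thm:neg}
\textup{(a)} Let $N$ come from a schedule and not be almost surely constant. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] $\PP_{\ell\theta}[N=n_1]\to1$ as $\ell\to\infty$, for a set of unit vectors $\theta$ of positive surface measure (for $d=1$, for at least one sign).
\item[(ii)] $\PP_\mu[N<n_{L+1}]=o\big(\min(1,|\mu|^{2-d})\big)$ as $|\mu|\to\infty$.
\end{itemize}
Then, for every $r>0$, there is a $\mu$ with $e(\mu,r)<0$.

\textup{(b)} Let $d=1$ and let $N=\min(\tau,n)$ be valid. If $\PP_0[N\le t]=o(\sqrt t)$ as $t\to0$, then the law of $N$ is free of $\mu$. If $\PP_\mu[N<n]=o(1/|\mu|)$ as $|\mu|\to\infty$, then $N=n$ almost surely. Both statements become false if $o$ is replaced by $O$.
\end{thm}

Condition (i) covers the Pocock and O'Brien--Fleming designs, and also the deterministic and the non-constant probit rules of \cite{BM16}. Condition (ii) covers a compact stopping region that is inspected finitely many times. So a region that gives undercoverage under any finite number of inspections gives valid balls under continuous inspection, when $d\geq3$.

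\section{Examples}\label{sec:ex}

\subsection*{A scalar trial}
Let $K_t$ be scalar, simulate two independent standard Brownian motions $V$ and $V'$, fix $R>0$, and put
\begin{equation}\label{eq:scalar}
\tau=\inf\{t>0:\ K_t^2+V_t^2+V_t'^2\le R^2t^2\},\qquad N=\min(\tau,n).
\end{equation}
This probabilistic rule is the entrance rule for a ball in $\R^3$, at the mean $(\mu,0,0)$. By Theorem~\ref{thm:main}(b), for all $\mu\in\R$ and $r>0$,
$$\PP_\mu\left[\hm_N-r/\sqrt N\le\mu\le\hm_N+r/\sqrt N\right]>2\Phi(r)-1.$$
The classical hitting probability of a ball, and (\ref{eq:exit}) and (\ref{eq:chi}) below, give
\begin{equation}\label{eq:oc}
\PP_\mu[\tau<\infty]=\min(1,R/|\mu|),\qquad \PP_0[\tau\le t]=2\Phi(R\sqrt t)-1.
\end{equation}
With $R=1/\sqrt n$, the trial stops early with probability $0.683$ at $\mu=0$, and with probability at most $0.25$ at $\mu=4/\sqrt n$. The sample size thus responds to the mean on the scale of the standard error, however large $n$ is. Theorem~\ref{thm:iid}, with $d=3$ and $p=1$, carries this example over to non-normal outcomes, which \cite{BM16} proposed as a topic for further study.

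\subsection*{A trial with four arms}
Sample four arms at equal rates, and stop when the four running averages first lie within a distance $\delta$ of each other, or at $n$. This is an entrance rule for a compact set in the three-dimensional space of contrasts. By Theorem~\ref{thm:main}(a), the naive two-sided interval for each arm and for each contrast is valid. So are the known-variance simultaneous intervals of Tukey, Scheff\'e and Dunnett (two-sided).

\subsection*{Group sequential futility boundaries}
Let $d\ge3$, and take any schedule and any thresholds $c_1,\ldots,c_L>0$. Stopping at the first $n_k$ with $|\hm_{n_k}|\le c_k$ is never valid, by Theorem~\ref{thm:neg}(a). Now draw in advance a uniformly random projection $\Pi$ of rank $d-2$, and stop at the first $n_k$ with $|\Pi\hm_{n_k}|\le c_k$. This design is valid.

Indeed, given $\Pi$ and $\hm_{n_k}=x$, the probability of continuing beyond $n_k$ is $q_k(\Pi x)$, where $q_1(y)=1_{\{|y|>c_1\}}$ and
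$$q_k(y)=1_{\{|y|>c_k\}}\,\big(q_{k-1}*\phi_{1/n_{k-1}-1/n_k}\big)(y).$$
Gaussian smoothing preserves radial monotonicity, so $q_k$ is a non-decreasing function of $|y|$. Since $|\Pi x|^2/|x|^2$ has the $\mathrm{Beta}(d/2-1,1)$ law,
$$\PP[|\Pi x|\le c]=\min\big(1,(c/|x|)^{d-2}\big),$$
which is superharmonic in $x$. Each $\psi_{n_k}$ is a mixture of these maps, with $c\in[0,\infty]$, and Lemma~\ref{lem:cov} applies. Hiding two random directions from the interim analyses thus repairs every such boundary.

\subsection*{The cut-off rule}
Let $d=1$, and stop at $n$ if $K_n>0$ and at $2n$ otherwise. With $Q$ as in Lemma~\ref{lem:ker} for $\rho=1/\sqrt2$, Lemma~\ref{lem:cov} gives
$$e(\mu,r)=\tfrac12\,\mathrm{sign}(\mu)\,Q(\sqrt n|\mu|).$$
The exact coverage at $\mu=0$ found in \cite{BM16} is therefore the point where undercoverage turns into overcoverage. The maximum of $Q$ is $Q(r)=\PP[|Z_n|\le r<|Z_{2n}|]$, which is $0.0331$ for $r=1.96$ (\cite{AMR69}). So the coverage at $\mu=-1.96/\sqrt n$ is $0.933$.

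More generally, take any schedule and stop at the first $n_k$ with $\hm_{n_k}>c$. Each $\psi_{n_k}$ is non-decreasing and equals $1$ on $(c,\infty)$. For $\mu\ge c$, the map $s\mapsto\psi_{n_k}(\mu+s)+\psi_{n_k}(\mu-s)$ is then non-increasing on $(0,\infty)$. By Lemma~\ref{lem:cov}, the coverage is at least nominal for all $\mu\geq c$. This includes the cut-off itself, which the theorem of \cite{BIM20} does not cover.

\section{Discussion}\label{sec:disc}

Neither normality nor a stable sample size is needed for naive intervals to be valid at every mean. The sample size in (\ref{eq:scalar}) is random on the scale of the horizon and informative about $\mu$, and the naive interval is nonetheless conservative at all levels.

There is a price. The rule (\ref{eq:scalar}) sometimes stops very early, and its probability of stopping at a large mean decays slowly. It is therefore much less powerful than a conventional futility boundary. Theorem~\ref{thm:neg}(b) shows that both features are forced, at exactly the orders in (\ref{eq:oc}). In particular, a scalar trial with a minimal sample size cannot be both informative and exactly valid at all levels, so that for discrete observations an asymptotic statement such as Theorem~\ref{thm:iid} is the right one. For confidence balls in dimension three or more, a minimal sample size is no obstacle, as the futility example shows.

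Theorem~\ref{thm:main} concerns symmetric regions, and makes no claim about the two tails separately. Theorem~\ref{thm:char} characterizes validity under all schedules. We have not characterized the rules that are valid for one fixed horizon, nor found the best constants in Theorem~\ref{thm:neg}(b).

\appendix

\section{Proof of Theorem \ref{thm:main}}

We need two lemmas. For $d\ge3$, let $G(x)=\int_0^\infty\phi_s(x)\,ds$, which is a constant multiple of $|x|^{2-d}$. For $j\ge1$ and $\ell,r>0$, the substitution $x=\ell^2/s$ gives
\begin{equation}\label{eq:chi}
\int_{\ell^2/r^2}^\infty s^{-1-j/2}e^{-\ell^2/2s}\,ds=\PP[\chi_j\le r]\int_0^\infty s^{-1-j/2}e^{-\ell^2/2s}\,ds.
\end{equation}

\begin{lem}\label{lem:exit}
Let $m=d\ge3$. There is a finite non-zero measure $\nu$ on $A$ such that
\begin{equation}\label{eq:exit}
\PP_\mu[1/\tau_A\in ds,\ \hm_{\tau_A}\in dy]=\phi_s(y-\mu)\,ds\,\nu(dy),\qquad s>0,
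\end{equation}
and, for every $t>0$,
\begin{equation}\label{eq:pot}
\psi_t(x)=\int G(y-x)\,\nu(dy).
\end{equation}
For $N=\min(\tau_A,1)$ and every Borel set $D$,
\begin{equation}\label{eq:J}
\PP_\mu[Z_N\in D]-\PP[\xi\in D]=\int J_D(y-\mu)\,\nu(dy),
\end{equation}
where
\begin{equation}\label{eq:Jdef}
J_D(v)=\int_1^\infty\phi_s(v)1_D(v/\sqrt s)\,ds-\int_D\phi(z)G(v-z)\,dz.
\end{equation}
\end{lem}

\begin{proof}
Put $B_s=\hm_{1/s}$ and $B_0=\mu$. Then $\lambda=1/\tau_A$ is the last time at which the Brownian motion $B$ is in $A$, with $\lambda=0$ if there is no such time. The last exit formula (\cite{C73}, \cite[Chapter 3]{PS78}) states that, for every starting point $x$,
$$\PP_x[\lambda>0,\ B_\lambda\in dy]=G(y-x)\,\nu(dy),$$
where $\nu$ is the equilibrium measure of $A$. It is finite, and non-zero because $A$ has interior points. The Markov property at time $s$ gives
$$\PP_\mu[\lambda>s,\ B_\lambda\in dy]=\EE_\mu[G(y-B_s)]\,\nu(dy)=\int_s^\infty\phi_u(y-\mu)\,du\ \nu(dy),$$
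which is (\ref{eq:exit}). It also gives $\PP_\mu[\lambda>s\mid B_s]=\int G(y-B_s)\,\nu(dy)$. As $\lambda$ has no atom at $s=1/t$, this is (\ref{eq:pot}).

Finally, $Z_1$ is standard normal, so the left side of (\ref{eq:J}) equals
$$\PP_\mu\big[\lambda>1,\ (B_\lambda-\mu)/\sqrt\lambda\in D\big]-\PP_\mu\big[\lambda>1,\ B_1-\mu\in D\big].$$
Evaluate the first term by (\ref{eq:exit}) and the second by (\ref{eq:pot}).
\end{proof}

The following inequality is the core of the proof.

\begin{lem}\label{lem:key}
Let $p\ge1$, $u\in\R^p$, and $0<r<|u|$. For $s>1$, put
\begin{equation}\label{eq:b}
b(s)=\phi_s(u)1_{\{|u|\le r\sqrt s\}}-\int_{|z|\le r}\phi(z)\phi_{s-1}(u-z)\,dz.
\end{equation}
Then $\int_1^\infty b(s)\,s^{-1}ds>0$.
\end{lem}

\begin{proof}
For $\sigma\ge0$ and $x\in\R^p\setminus\{0\}$, let
$$H_\sigma(x)=\int_0^\infty\frac{\phi_s(x)}{s+\sigma}\,ds.$$
This is smooth in $(\sigma,x)$. Since $\partial_s\phi_s=\frac12\Delta\phi_s$, an integration by parts gives
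\begin{equation}\label{eq:heat}
\tfrac12\Delta H_\sigma(x)=\int_0^\infty\frac{\phi_s(x)}{(s+\sigma)^2}\,ds=-\partial_\sigma H_\sigma(x)>0.
\end{equation}
For $0\le\sigma\le1$ and $|z|\le r$, the point $u-\sqrt\sigma z$ stays away from the origin. Put $g_\sigma(z)=H_\sigma(u-\sqrt\sigma z)$ and
$$F(\sigma)=\int_{|z|\le r}\phi(z)g_\sigma(z)\,dz,$$
which is continuous on $[0,1]$. Because $|u|^2/r^2>1$, (\ref{eq:chi}) with $j=p$ shows that the first term of $b$ contributes $\PP[\chi_p\le r]H_0(u)=F(0)$ to the integral. By Fubini's theorem, the second contributes $-F(1)$. So it suffices to show that $F'<0$ on $(0,1)$.

By (\ref{eq:heat}) and the chain rule,
$$\phi\,\partial_\sigma g_\sigma=-\frac{\phi}{2\sigma}\big(\Delta g_\sigma-z\cdot\nabla g_\sigma\big)=-\frac1{2\sigma}\,\mathrm{div}(\phi\nabla g_\sigma).$$
On the sphere $|z|=r$, the density $\phi$ has a constant value $c>0$. Two applications of the divergence theorem therefore give
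$$F'(\sigma)=-\frac{c}{2\sigma}\int_{|z|\le r}\Delta g_\sigma(z)\,dz,$$
which is negative by (\ref{eq:heat}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $K_t$, $\mu$ and $A$ by $K_{nt}/\sqrt n$, $\sqrt n\mu$ and $\sqrt nA$, we may assume that $n=1$.

We begin with (b). Let $D=\{z:|\Pi z|\le r\}$, and write $v=(u,v')\in\R^p\times\R^{d-p}$ according to the range and the kernel of $\Pi$. Insert $G=\int_1^\infty\phi_{s-1}\,ds$ in (\ref{eq:Jdef}) and integrate out the last $d-p$ coordinates. This gives
$$J_D(v)=\int_1^\infty a(s)b(s)\,\frac{ds}s,\qquad a(s)=s\,(2\pi s)^{-(d-p)/2}e^{-|v'|^2/2s},$$
with $b$ defined by (\ref{eq:b}). Put $s_0=|u|^2/r^2$. Since $\phi*\phi_{s-1}=\phi_s$, we have, for $s>1$, that $b(s)>0$ if $s\ge s_0$ and $b(s)<0$ if $s<s_0$.

Suppose that $p\ge d-2$. Then $a$ is positive and non-decreasing. If $s_0\le1$, then $b>0$ and $J_D(v)>0$. If $s_0>1$, then $a(s)b(s)\ge a(s_0)b(s)$ for all $s>1$, and $J_D(v)>0$ by Lemma~\ref{lem:key}. Now (\ref{eq:J}) yields (\ref{eq:cyl}).

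Suppose that $p<d-2$, and let $\mu\to\infty$ in the range of $\Pi$. For $v=y-\mu$, we have $|u|\to\infty$ and $|v|/|u|\to1$, uniformly in $y\in A$. Once $|u|>r$, (\ref{eq:Jdef}) and (\ref{eq:chi}) with $j=d-2$ give
$$\frac{J_D(v)}{G(v)}\le\PP\left[\chi_{d-2}\le r\frac{|v|}{|u|}\right]-\int_D\phi(z)\left(1+\frac{|z|}{|v|}\right)^{2-d}dz.$$
The right side tends to $\PP[\chi_{d-2}\le r]-\PP[\chi_p\le r]<0$. So (\ref{eq:J}) is negative for large $\mu$, which completes (b).

We now prove (a), first for $d=3$. We may assume that $D$ is neither empty nor $\R^3$. Then $D$ is an intersection of slabs $D_i=\{z:|\theta_i\cdot z|\le r_i\}$, with $|\theta_i|=1$ and $r_i>0$. We have just shown that $J_{D_i}>0$, because $p=1=d-2$. Fix $v$. We have $v/\sqrt s\in D$ if and only if $s\ge\sup_i(\theta_i\cdot v)^2/r_i^2$. Hence the first integral in (\ref{eq:Jdef}) for $D$ is the infimum of those for the $D_i$. The second integral for $D$ is at most that for any $D_i$. Thus $J_D(v)\ge\inf_iJ_{D_i}(v)\ge0$, and (\ref{eq:peak}) follows from (\ref{eq:J}).

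For $d>3$, write $Z_N=(Z',Z'')\in\R^3\times\R^{d-3}$. The last $d-3$ coordinates of $W$ are independent of $(N,Z')$, so $Z''$ is standard normal and independent of $Z'$. The map $g(z)=\PP[(z,Z'')\in D]$ is even and upper semicontinuous. It is log-concave, since marginals of log-concave functions are log-concave (\cite{P73}). So the sets $\{g\ge c\}$ are closed, convex and symmetric. Apply the case $d=3$ to them and integrate over $c\in(0,1)$ to obtain (\ref{eq:peak}).
\end{proof}

\section{Proof of Theorem \ref{thm:iid}}

The invariance principle does not reach the start of the trial, so we first rule out very early stopping. Here $K_k=X_1+\dots+X_k$, and $C$ denotes constants that depend only on $d$, $\Gamma$ and $A$.

\begin{lem}\label{lem:early}
For $0<\varepsilon<1$ and $P\in\mathcal P_\Gamma$, we have $\PP[N_n\le\varepsilon n]\le C(\sqrt\varepsilon+k_n^{-1/2})$.
\end{lem}

\begin{proof}
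Esseen's inequality (\cite{E68}) states that, for a random vector $S$ and $a,\eta>0$,
$$\PP[|S|\le a]\le C(a+1/\eta)^d\int_{|\theta|\le\eta}\big|\EE e^{i\theta\cdot S}\big|\,d\theta.$$
By Taylor's formula, $|\EE e^{i\theta\cdot X_1}|\le e^{-|\theta|^2/(4\Gamma)}$ for $|\theta|\le\Gamma^{-2}$. Hence
\begin{equation}\label{eq:conc}
\PP[|K_k|\le a]\le C(a/\sqrt k)^d,\qquad a\ge1.
\end{equation}

Let $A$ lie in the ball of radius $R$ about the origin. For an integer $j\ge1$, put $a=1+2jR/\sqrt n$ and $\delta=a/\sqrt j$. Let $E_j$ be the event that $|K_k|\le a$ for some $k\in[j,2j)$. It occurs whenever $\sqrt n\,\hm_k\in A$ for such a $k$. We claim that $\PP[E_j]\le C\delta$. In proving this, we may assume that $\delta\le1/2$.

Suppose that $|\mu|>1/a$. On $E_j$, we have $|K_k-k\mu|\ge j/a-a\ge j/(2a)$ for some $k<2j$. Kolmogorov's inequality gives $\PP[E_j]\le C\delta^2$.

Suppose that $|\mu|\le1/a$. For $0\le i\le a^2$, we have $\EE|K_i|^2\le(\Gamma+1)a^2$, so that $\PP[|K_i|\le C_1a]\ge1/2$ with $C_1^2=2(\Gamma+1)$. The strong Markov property at the first index that realizes $E_j$, together with (\ref{eq:conc}), gives
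$$\tfrac12a^2\,\PP[E_j]\le\sum_{k=j}^{3j}\PP[|K_k|\le(C_1+1)a]\le Cj\delta^d.$$
Thus $\PP[E_j]\le C\delta^{d-2}$. As $d\ge3$, the claim follows.

It remains to sum $\delta=j^{-1/2}+2R\sqrt{j/n}$ over $j=k_n,2k_n,4k_n,\ldots$ with $j\le\varepsilon n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
It suffices to consider a sequence of laws in $\mathcal P_\Gamma$, with means $\mu_n$ and covariances $\Sigma_n$. Passing to a subsequence, we may assume that $\Sigma_n\to\Sigma\succeq I/\Gamma$, and that either $\sqrt n\mu_n\to h\in\R^d$ or $\sqrt n|\mu_n|\to\infty$. The third moments are bounded, so the invariance principle gives
$$n^{-1/2}\big(K_{\lfloor nt\rfloor}-\lfloor nt\rfloor\mu_n\big)\Rightarrow\Sigma^{1/2}W_t\quad\text{on }[0,1].$$
Fix $0<\varepsilon<1$. The entries of $(X_1-\mu_n)(X_1-\mu_n)^\top$ are bounded in $L^{3/2}$. The law of large numbers in $L^1$ and Doob's inequality then show that $\widehat\Sigma_k\to\Sigma$ in probability, uniformly over $\varepsilon n\le k\le n$.

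Define $N_n^\varepsilon$ and $T_n^\varepsilon$ like $N_n$ and $T_n$, with $\varepsilon n$ in the place of $k_n$. By Lemma~\ref{lem:early},
\begin{equation}\label{eq:eps}
\limsup_{n\to\infty}\PP[T_n\ne T_n^\varepsilon]\le C\sqrt\varepsilon.
\end{equation}
If $\sqrt n|\mu_n|\to\infty$, then $N_n^\varepsilon=n$ with probability tending to one. So $T_n^\varepsilon\Rightarrow\chi_p^2$, and we conclude by (\ref{eq:eps}).

Otherwise, $\sqrt n\,\hm_{\lfloor nt\rfloor}\Rightarrow Y_t=h+\Sigma^{1/2}W_t/t$ on $[\varepsilon,1]$. Let $S=S^\varepsilon$ be the first $t\in[\varepsilon,1]$ with $Y_t\in A$, or $1$ if there is none. On $\{S<1\}$, the interior of the convex set $A$ contains an open truncated cone with vertex $Y_S$, and
$$Y_{S+u}-Y_S=\Sigma^{1/2}(W_{S+u}-W_S)/(S+u)+O(u).$$
By the strong Markov property and scaling, the conditional probability that $Y_{S+u}$ lies in this cone stays away from zero as $u\downarrow0$. By Blumenthal's zero-one law, $Y$ enters the interior of $A$ immediately after $S$. The entrance time is therefore almost surely continuous at $Y$ for uniform convergence. The continuous mapping theorem gives
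$$T_n^\varepsilon\Rightarrow|\Pi W_{S^\varepsilon}|^2/S^\varepsilon,$$
where $\Pi$ is the projection onto the row space of $\Lambda\Sigma^{1/2}$.

Let $N$ be the sample size of Theorem~\ref{thm:main} for the mean $\Sigma^{-1/2}h$, the set $\Sigma^{-1/2}A$ and the horizon $1$. Then $\PP[S^\varepsilon\ne N]\le\PP[N<\varepsilon]\to0$ as $\varepsilon\to0$. With (\ref{eq:eps}), this gives $T_n\Rightarrow|\Pi Z_N|^2$. Hence $\liminf_n\PP[T_n\le r^2]\ge\PP[|\Pi Z_N|<r]$. By (\ref{eq:cyl}), applied to radii increasing to $r$, this is at least $\PP[\chi_p\le r]$.
\end{proof}

\section{Proofs of Theorems \ref{thm:char} and \ref{thm:neg}}

We again start with two lemmas. For $0\le\rho<1$, write $P_\rho g(z)=\EE g(\rho z+\sqrt{1-\rho^2}\,\xi)$. Given $r>0$, let $f$ be the indicator of the ball $\{|z|\le r\}$, and put
$$\kappa_\rho=\phi\cdot(f-P_\rho f).$$

\begin{lem}\label{lem:ker}
The map $\kappa_\rho$ is radial, positive for $|z|\le r$, and negative for $|z|>r$. It satisfies $|\kappa_\rho|\le\phi$ and $\int\kappa_\rho=0$. Hence $Q(s)=\int_{|z|\le s}\kappa_\rho$ is positive for $s>0$. Moreover, $\kappa_\rho=-\Delta w_\rho$ for a map $w_\rho$ with $0<w_\rho\le C\phi$, where $C$ depends only on $d$.
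\end{lem}

\begin{proof}
The assertions on $\kappa_\rho$ and $Q$ hold because $0<P_\rho f<1$ and $P_\rho$ preserves the standard normal law. Let $\omega$ be the area of the unit sphere, with $\omega=2$ for $d=1$, and put
$$w_\rho(z)=\int_{|z|}^\infty\frac{Q(s)}{\omega s^{d-1}}\,ds>0.$$
As $Q(s)\le Cs^d$ and $|Q'(s)|\le Cs^{d-1}$, the gradient of $w_\rho$ is Lipschitz. The radial form of the Laplacian gives $-\Delta w_\rho=\kappa_\rho$. Finally, $Q(s)\le\PP[\chi_d>s]\le Cs^{d-2}e^{-s^2/2}$ for $s\ge1$, whence $w_\rho\le C\phi$.
\end{proof}

The next lemma is a telescoped variant of the formulas for the law of $Z_N$ in \cite{BM16,BIM18}.

\begin{lem}\label{lem:cov}
For any rule and any schedule, with $\rho_k=\sqrt{n_k/n_{k+1}}$,
\begin{equation}\label{eq:cov}
e(\mu,r)=\sum_{k=1}^L\int\psi_{n_k}(\mu+z/\sqrt{n_k})\,\kappa_{\rho_k}(z)\,dz.
\end{equation}
If the averages of each $\psi_{n_k}$ over the spheres with centre $\mu$ are non-increasing in the radius, then $e(\mu,r)\ge0$ for all $r$.
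\end{lem}

\begin{proof}
We have
$$f(Z_N)=f(Z_{n_{L+1}})+\sum_{k=1}^L1_{\{\tau\le n_k\}}\big(f(Z_{n_k})-f(Z_{n_{k+1}})\big).$$
Given the data up to $n_k$ and the auxiliary randomness, $f(Z_{n_{k+1}})$ has expectation $P_{\rho_k}f(Z_{n_k})$. Conditioning next on $\hm_{n_k}$ gives (\ref{eq:cov}).

Let $\bar\psi(s)$ be the average of $\psi_{n_k}(\mu+z/\sqrt{n_k})$ over $|z|=s$. The $k$-th term equals $\int(\bar\psi(|z|)-\bar\psi(r))\kappa_{\rho_k}(z)\,dz$. If $\bar\psi$ is non-increasing, the integrand is non-negative by Lemma~\ref{lem:ker}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Sufficiency in (a) follows from Lemma~\ref{lem:cov}. For necessity, fix $t$, write $\psi=\psi_t$, and use the schedules $(t,t/\rho^2)$. By (\ref{eq:cov}), for all $r>0$ and $0<\rho<1$,
\begin{equation}\label{eq:nec}
\int\psi(\mu+z/\sqrt t)\,\kappa_\rho(z)\,dz\ge0\quad\text{for all }\mu.
\end{equation}
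This property is preserved if $\psi$ is convolved with a smooth probability density of compact support. It suffices to show that all these convolutions are superharmonic, so we may assume that $\psi$ is smooth with bounded derivatives.

Put $g(z)=\psi(\mu+z/\sqrt t)$. As $P_\rho$ is self-adjoint in $L^2(\phi)$, (\ref{eq:nec}) reads $\int_{|z|\le r}(g-P_\rho g)\phi\ge0$. Letting $r\to0$ gives $g(0)\ge\EE g(\sqrt{1-\rho^2}\,\xi)$. Dividing by $1-\rho^2$ and letting $\rho\to1$ gives $\Delta g(0)\le0$. Thus $\Delta\psi(\mu)\le0$.

For $d\le2$, the condition says that each $\psi_t$ is constant almost everywhere. By completeness of $\hm_t$, this holds if and only if $\PP_\mu[\tau\le t]$ is free of $\mu$. For an entrance rule with $m=d\geq3$, (\ref{eq:pot}) gives $\Delta\psi_t=-2\nu\le0$.

In (b), we know (\ref{eq:nec}) for one $r$, for $\rho=1/\sqrt2$, and for a sequence $t\to\infty$. We may again assume that $\psi$ is smooth. Multiply (\ref{eq:nec}) by $t$ and apply Taylor's formula. Since $\kappa_\rho$ is radial with integral zero, the limit is
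$$\frac{\Delta\psi(\mu)}{2d}\int(|z|^2-r^2)\,\kappa_\rho(z)\,dz\ge0.$$
The integral is negative by Lemma~\ref{lem:ker}, so $\Delta\psi(\mu)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
For (a), suppose that $e(\cdot,r)\ge0$ for some $r$, and put
$$U(\mu)=\sum_{k=1}^L\frac1{n_k}\int\psi_{n_k}(\mu+z/\sqrt{n_k})\,w_{\rho_k}(z)\,dz,\qquad U^*=\sum_{k=1}^L\frac1{n_k}\int w_{\rho_k}.$$
By Lemmas \ref{lem:ker} and \ref{lem:cov}, $-\Delta U=e(\cdot,r)$ in the sense of distributions. So the continuous map $U$ is superharmonic. Also, for some constant $C$,
\begin{equation}\label{eq:U}
0\le U(\mu)\le C\,\PP_\mu[N<n_{L+1}],\qquad0\le U^*-U(\mu)\le C\,\PP_\mu[N>n_1].
\end{equation}
Since the $w_{\rho_k}$ are positive and $N$ is not constant, $0<U<U^*$ everywhere.

Assume (i). As the radius grows, the spherical averages of $U$ about a point $x$ decrease to a limit $c\le U(x)$. The averages over balls have the same limit, and $U$ is bounded, so $c$ does not depend on $x$. Thus $U-c$ is non-negative and its spherical averages tend to zero. But by (\ref{eq:U}), $U-c$ tends to $U^*-c>0$ along a set of directions of positive measure. This contradicts Fatou's lemma.

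Assume (ii). If $d\le2$, then $U$ is a positive constant. If $d\ge3$, the minimum principle gives $U(\mu)\ge|\mu|^{2-d}\min_{|x|=1}U(x)$ for $|\mu|\ge1$. Both contradict (\ref{eq:U}).

We turn to (b), and first assume that $\PP_0[N\le t]=o(\sqrt t)$. Put $Y=K_N/\sqrt N$. The likelihood ratio of $\PP_\mu$ to $\PP_0$ for the stopped trial is $\phi(Y-\mu\sqrt N)/\phi(Y)$, and $Z_N=Y-\mu\sqrt N$ under $\PP_\mu$. Hence
$$e(\mu,r)=\EE_0\big[\kappa_0(Y-\mu\sqrt N)/\phi(Y)\big].$$
For $M>0$, Fubini's theorem, which applies because $|\kappa_0|\le\phi$, gives
$$\int(M-|\mu|)_+\,e(\mu,r)\,d\mu=\EE_0\left[\frac{I(Y,M\sqrt N)}{N\phi(Y)}\right],$$
where
$$I(y,h)=\int(h-|x|)_+\,\kappa_0(y-x)\,dx=2w_0(y)-w_0(y-h)-w_0(y+h).$$
The second expression is at most $C\phi(y)$. For $h\le1$, the first is at most $h^2\phi(0)1_{\{|y|\le r+1\}}$. So $I(y,h)\le C_r\min(1,h^2)\phi(y)$, and
$$\int\left(1-\frac{|\mu|}M\right)_+e(\mu,r)\,d\mu\le\frac{C_r}M\,\EE_0\min(1/N,M^2)=\frac{C_r}M\int_0^{M^2}\PP_0[N<1/s]\,ds.$$
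The right side tends to zero as $M\to\infty$. Since $e\ge0$, it follows that $e(\cdot,r)=0$ almost everywhere. Using all rational $r$, we find that $|Z_N|$ has the law of $\chi_1$ for almost every $\mu$.

Let $H(\mu,z)$ be a Schwartz function that is even in $z$. For almost every $\mu$, we have $\EE_\mu[H(\mu,Z_N)/\phi(Z_N)]=\int H(\mu,z)\,dz$. The same holds for $|H|$, which justifies the use of Fubini's theorem in
\begin{equation}\label{eq:radon}
\EE_0\left[\frac1{\phi(Y)}\int H(\mu,Y-\mu\sqrt N)\,d\mu\right]=\iint H.
\end{equation}
Take a Schwartz function $\eta$ whose Fourier transform $\widehat\eta$ has compact support in $\R\setminus\{0\}$, and an even smooth function $g$ of compact support. Let $H$ have the Fourier transform
$$\widehat H(\theta,\zeta)=g(\zeta/\theta)\,\widehat\eta(\theta)\,\widehat\phi(\zeta).$$
Then $H$ is a Schwartz function, even in $z$, with $\iint H=0$. The integral of a Schwartz function along the line $z=Y-\mu\sqrt N$ depends only on its Fourier transform along the line $\theta=\zeta\sqrt N$. On that line, $\widehat H$ is $g(N^{-1/2})$ times the transform of $\eta(\mu)\phi(z)$. So (\ref{eq:radon}) becomes
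$$\int\eta(\mu)\,\EE_\mu[g(N^{-1/2})]\,d\mu=0.$$
The bounded continuous map $\mu\mapsto\EE_\mu[g(N^{-1/2})]$ thus has a Fourier transform supported at the origin. It is therefore a polynomial, and hence constant. As $g$ is arbitrary, the law of $N$ is free of $\mu$.

Next assume that $\PP_\mu[N<n]=o(1/|\mu|)$. The likelihood ratios at $\pm M$ add up to $2\cosh(MK_N)e^{-M^2N/2}$. Hence
$$2e^{-1/2}\,\PP_0[N\le M^{-2}]\le\PP_M[N\le M^{-2}]+\PP_{-M}[N\le M^{-2}]=o(1/M).$$
By the first part, $\PP_\mu[N<n]$ is constant in $\mu$, and so it is zero.

Finally, the design (\ref{eq:scalar}) is valid. By (\ref{eq:oc}), it satisfies $\PP_0[N\le t]=O(\sqrt t)$, $\PP_\mu[N<n]\le R/|\mu|$ and $\PP_0[N<n]>0$. This proves the last assertion.
\end{proof}

\end{document}
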